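# LOWER BOUNDS ON THE ORDER OF U-STATISTICS FOR KERNEL LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract.** To avoid cross-validation, base kernels are often scored by a U-statistic, such as the maximum mean discrepancy between the two classes. We determine how much can be gained from U-statistics of higher order. A score of order $r$ may be any function of the population values of U-statistics of order at most $r$ in the kernel values and labels. We ask how accurately such a score can predict the optimal risk over the RKHS ball of radius $R\ge4$, in the worst case over distributions and kernels bounded by one. Up to constants, the answer is $\min\{1,R^2/r^3\}$ for the square loss and $\min\{1,R/\sqrt r\}$ for the ramp loss. For the hinge loss it is $\min\{1,R/\sqrt r\}$ up to a factor $r^{o(1)}$, so cross-validation on $r$ points is essentially the best score of its order for the SVM. The lower bounds come from pairs of high-dimensional distributions whose labelled $r$-point Gram matrices have exactly the same law. We also show that, for $m$ Gaussian kernels on disjoint groups of features and $R^2\ge m^5r^{1+o(1)}$, every weighting rule of order $r$ can be forced to lose a factor of order $\sqrt m$ in the norm. This is the loss incurred by uniform weights.

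## 1. Introduction

KERNEL MACHINES depend on a choice that is made before training, namely the kernel. Cross-validation makes this choice reliably, but it trains the machine many times. A cheaper practice is to compute a simple statistic of each candidate Gram matrix and the labels, and to select or mix the kernels according to these scores.

Badiei Khuzani, Ren, Vasudevan and Xing [1] propose a rule of this kind for the support vector machine (SVM). Each base kernel receives a weight proportional to the maximum mean discrepancy (MMD) between the two classes, estimated from a U-statistic of order two. In their experiments, the MMD agrees with cross-validation on some data sets and disagrees on others. The estimation of this score leaves little room for improvement, since the rate $n^{-1/2}$ in the sample size is optimal [2, 3, 4]. A substantial improvement would need a better score, for instance one built from triples, quadruples or longer tuples of observations.

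In this paper, we find the limits of all such improvements. A score of order $r$ is given the exact joint law of the Gram matrix and the labels of $r$ observations. Thus it has unlimited data and computation, but it sees the inputs only through the kernel. Its task is to predict the optimal risk among functions of norm at most $R$. For kernels bounded by one, $r\ge3$ and $R\ge4$, we prove the following worst-case rates.

| Loss | Best accuracy at order $r$ | Order needed for a small fixed accuracy |
|---|---|---|
| Square | $\Theta(\min\{1,R^2/r^3\})$ | $\Theta(R^{2/3})$ |
| Hinge | $\min\{1,R/\sqrt r\}$, up to a factor $r^{o(1)}$ | $R^{2-o(1)}$ |
| Ramp | $\Theta(\min\{1,R/\sqrt r\})$ | $\Theta(R^2)$ |

About $R^2$ observations suffice to train the SVM. Therefore a reliable U-statistic for the SVM must examine nearly as many points at once as a training run does. For least squares, the cube root of that number is enough.

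The obstruction for the SVM already occurs for Gaussian kernels in high dimension. When $R^2\ge r^{1+o(1)}$, we construct two problems on which all scores of order $r$ coincide. The SVM of norm $R$ makes no error on the first, and its error on the second is at least about $1/2$. From this pair we derive the lower bound for multiple kernel learning.

### 1.1. Prior Works on Kernel Scores

Kernel-target alignment [5] and centered alignment [6] are the classical scores, and a large alignment implies that a good predictor exists. Examples show that the converse fails for these particular scores [7, 8]. Kar [9] points out a related weakness in the guarantees for two-stage kernel learning. These works do not rule out a better score of the same or a higher order.

The closest work is that of Kong and Valiant [10], who estimate the optimal square risk by linear combinations of U-statistics indexed by paths. Under an operator-norm bound on the covariance, their bound on the bias at order $r$ is $O(R^2/r^2)$. They raise the question of other losses. For bounded kernels, we show that a nonlinear function of the same statistics achieves $O(R^2/r^3)$ and that no score does better.

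Lower bounds on the *sample size* are known for estimating the optimal risk [10] and for testing linear separability [11, 12]. In particular, Chen et al. [12] show that testing halfspaces needs a number of samples linear in the dimension. Such bounds do not limit the *order* of a U-statistic, because averaging over a large sample detects arbitrarily small differences between two laws. For example, the MMD has order two, although resolving it to accuracy $1/R$ takes about $R^2$ samples. A bound on the order requires exactly equal laws. Such coincidences are studied for metric measure spaces in [13]. Here they must be combined with a large difference in risk.

The proofs borrow several ideas.

- Hiding a global sign from every small substructure is the device of Cai, Fürer and Immerman [14].
- The hinge example applies Massey's secret sharing scheme [15] recursively. It also steers a convex loss with rare points, in the spirit of Long and Servedio [16].
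- The ramp example uses the local satisfiability of random constraint systems [17, 18]. Such systems were related to sparse halfspaces in [19].
- The square-loss example is a signed version of the chain used in lower bounds for first-order optimization [20].
- The upper bounds adapt known arguments: uniform convergence, and the deflation of large eigenvalues in the analysis of conjugate gradients [21, 22].

Section 2 fixes the setting and Section 3 defines scores of bounded order. Section 4 states the results, and Section 5 discusses their scope. The appendices contain the proofs.

## 2. Preliminaries

**Notation and Definitions.** We write $t_+=\max\{t,0\}$ and set $\operatorname{sgn}(0)=1$. The all-ones vector is $\mathbf 1$. In estimates, $c$ and $C$ denote positive universal constants that may change from line to line. The set $\{\pm1\}^B$ is a group under coordinatewise multiplication, and its subgroups are the binary linear codes. For $r\ge3$, let

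$$\Lambda_r=\exp(\log r/\log\log r).$$

Then $\Lambda_r=r^{o(1)}$. Also $\Lambda_r\ge e^e$, so constant factors can be absorbed into powers of $\Lambda_r$.

### 2.1. Risk Minimization over a Ball of the RKHS

A *problem* is a pair $(k,P)$. Here $P$ is the law of a labelled example $(X,Y)\in\mathcal X\times\{\pm1\}$, and $k$ is a measurable kernel on $\mathcal X$ with $k(x,x)\le1$ and a separable reproducing kernel Hilbert space (RKHS). We consider the losses

$$L_{\rm sq}(t)=(1-t)^2,\qquad L_{\rm hinge}(t)=(1-t)_+,\qquad L_{\rm ramp}(t)=\min\{1,(1-t)_+\}.$$

The optimal risk at norm $R$ is

$$V_L(k,P;R)=\inf_{\|f\|\le R}\mathbb E\,L(Yf(X))\in[0,1].$$

We use two standard estimates. First, let $\xi,\xi_1,\dots,\xi_n$ be i.i.d. in the unit ball of a separable Hilbert space, and let $\psi$ be 1-Lipschitz. Symmetrization and contraction [23] give

$$\mathbb E\sup_{\|w\|\le R}\Big(\frac1n\sum_{j=1}^n\psi(\langle w,\xi_j\rangle)-\mathbb E\,\psi(\langle w,\xi\rangle)\Big)\le\frac{2R}{\sqrt n}.\tag{2.1}$$

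Second, let $Q_n$ be the empirical measure of $n$ i.i.d. points with law $Q$ on $\mathbb R^N$. The Vapnik–Chervonenkis bound [24, Section 8.3] gives

$$\mathbb E\sup_H|Q_n(H)-Q(H)|\le C\sqrt{N/n},\tag{2.2}$$

where $H$ ranges over the open and closed affine halfspaces.

## 3. Kernel Scores of Bounded Order

**Definition 3.1.** (Gram Law and Scores) Let $(X_i,Y_i)$ be i.i.d. with law $P$. The *Gram law* $\mathcal G_r(k,P)$ is the joint law of $[k(X_i,X_j)]_{i,j\le r}$ and $(Y_1,\dots,Y_r)$. A *score of order $r$* is any real function of $\mathcal G_r(k,P)$.

For base kernels $k^1,\dots,k^m$, a *weighting rule of order $r$* maps the joint law of the $r$ labels and all $m$ Gram matrices to a probability vector $(\omega_1,\dots,\omega_m)$. A *selection rule* is a weighting rule that always puts all the weight on one kernel.

The Gram law determines the expectation of every U-statistic of order at most $r$ in the kernel values and labels. Hence the definition allows any number of these expectations, combined in any way. The population weights of [1] have order two. The population weights of the centered-alignment methods [6] have order three.

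Two scores will be shown to be optimal or nearly optimal.

*The cross-validation score.* Let $\hat f$ minimize the empirical risk of the first $r-1$ observations over the ball of radius $R$. Choose it in the span of their feature vectors, with coefficients that are a measurable function of their labelled Gram matrix. Put

$$S^{\rm cv}=\mathbb E\,L(Y_r\hat f(X_r)).$$

The associated U-statistic is the leave-one-out loss, averaged over all subsamples of size $r$.

*The Krylov score.* For $j\ge0$, define the path moment

$$\nu_j=\mathbb E\big[Y_1\,k(X_1,X_2)\cdots k(X_{j+1},X_{j+2})\,Y_{j+2}\big].$$

For balanced classes, $4\nu_0$ is the squared MMD. For $r\ge9$, let $n=\lfloor(r-1)/4\rfloor$ and put

$$S^{\rm kr}=\min\Big\{1-2\sum_ia_i\nu_i+\sum_{i,j}a_ia_j\nu_{i+j+1}\;:\;\sum_{i,j}a_ia_j\nu_{i+j}\le R^2\Big\},$$

where the indices run from $0$ to $2n-1$. This score has order $4n+1\le r$.

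**Definition 3.2.** (Risk Gap) The risk gap at order $r$ is

$$\Delta_L(r,R)=\sup\big\{V_L(k,P;R)-V_L(k',P';R)\;:\;\mathcal G_r(k,P)=\mathcal G_r(k',P')\big\}.$$

Every score of order $r$ has worst-case error at least $\Delta_L/2$ as a prediction of $V_L$. The gap also limits the choice between kernels.

**Lemma 3.3.** (Selection Regret) For every selection rule of order $r$ between two kernels, the worst-case excess of $V_L$ at the selected kernel over $V_L$ at the better kernel is at least $\Delta_L(r,R)$.

*Proof.* Take two problems with the same Gram law. Draw $Y$ from their common label distribution. Given $Y$, draw one input from each problem independently, and let each kernel act on its own input. Given $r$ labels, the two Gram matrices are i.i.d. The rule therefore selects the same index whichever way the two kernels are listed. For one of the two listings, it selects the worse kernel. □

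## 4. Theoretical Results: Rates, Gaussian Kernels, and Misclassification

### 4.1. Technical Assumptions

Throughout this section we assume the following.

**(A.1)** All kernels are measurable, have a separable RKHS, and satisfy $k(x,x)\le1$.

**(A.2)** The order and the radius satisfy $r\ge3$ and $R\ge4$.

The dimension is unrestricted. In all our examples it grows with $r$, the classes are balanced, and the distribution has finite support.

### 4.2. Upper and Lower Bounds on the Risk Gap

**Theorem 4.1.** (Accuracy of Scores of Order $r$) Under (A.1) and (A.2),

$$c\min\Big\{1,\frac{R^2}{r^3}\Big\}\le\Delta_{\rm sq}(r,R)\le C\min\Big\{1,\frac{R^2}{r^3}\Big\},\tag{4.1}$$

$$c\min\Big\{1,\frac{R}{\sqrt r\,\Lambda_r^{C}}\Big\}\le\Delta_{\rm hinge}(r,R)\le C\min\Big\{1,\frac R{\sqrt r}\Big\},\tag{4.2}$$

$$c\min\Big\{1,\frac{R}{\sqrt r}\Big\}\le\Delta_{\rm ramp}(r,R)\le C\min\Big\{1,\frac R{\sqrt r}\Big\}.\tag{4.3}$$

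The lower bounds hold already for the linear kernel on a Euclidean unit ball. Moreover, every problem satisfies

$$0\le S^{\rm kr}-V_{\rm sq}\le\frac{10R^2}{\lfloor(r-1)/4\rfloor^3}\quad(r\ge9),\qquad0\le S^{\rm cv}-V_L\le\frac{2R}{\sqrt{r-1}}\quad(\text{hinge and ramp}).\tag{4.4}$$

*Proof.* See Section A.1. □

The bounds cover the whole range of $r$ and $R$. In particular, for fixed $R$, no sequence of scores predicts the optimal hinge risk with worst-case error $O(r^{-1/2-\delta})$ for any $\delta>0$.

The square and hinge losses are both convex, yet their rates are very different. The square loss is determined by a covariance operator and a mean, and the operator has few large eigenvalues because its trace is at most one. The hinge loss enforces linear inequalities. Our example uses these inequalities to decode an error-correcting code that hides one bit from any $r$ observations.

### 4.3. Gaussian Kernels and Multiple Kernel Learning

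**Theorem 4.2.** (Indistinguishable Gaussian SVMs) There is a universal constant $C_0$ with the following property. Let $r\ge3$, $0<\varepsilon\le1/2$ and

$$R^2\ge\varepsilon^{-5}\,r\,\Lambda_r^{C_0}.\tag{4.5}$$

Then there are $d\le r\Lambda_r^{C_0}$ and finitely supported distributions $P^+,P^-$ on $\mathbb R^d\times\{\pm1\}$ such that the following hold for $k(x,x')=\exp(-\|x-x'\|^2/2)$.

(i) $\mathcal G_r(k,P^+)=\mathcal G_r(k,P^-)$.

(ii) Under $P^+$, some $f$ with $\|f\|\le R$ satisfies $Yf(X)\ge1$ almost surely.

(iii) Under $P^-$, every $f$ with $\|f\|\le R/\varepsilon$ has hinge risk at least $1-\varepsilon$.

(iv) Under $P^-$, for each $\rho\in[\varepsilon R,R/\varepsilon]$, every minimizer of the hinge risk over the ball of radius $\rho$ misclassifies with probability at least $1/2-\varepsilon$.

Parts (iii) and (iv) remain true if an unrestricted offset is allowed.

*Proof.* See Section A.2. □

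**Corollary 4.2.1.** (Optimality of Uniform Weights) Let $m\ge2$, $r\ge3$, $0<\varepsilon\le1/2$ and $R^2\ge(2m/\varepsilon)^5r\Lambda_r^{C_0}$. There are Gaussian kernels $k^1,\dots,k^m$, acting on disjoint groups of coordinates, such that for every weighting rule of order $r$ some finitely supported distribution has both of these properties.

(i) One base kernel attains zero hinge risk at norm $R$.

(ii) For the mixture $\sum_\ell\omega_\ell k^\ell$ returned by the rule, every function of norm at most $\varepsilon\sqrt m\,R/126$ has hinge risk at least $1-\varepsilon$.

*Proof.* See Section A.3. □

Whenever (i) holds, the uniform mixture attains zero hinge risk at norm $\sqrt m\,R$. For fixed $\varepsilon$, therefore, no rule of order $r$ improves on uniform weights by more than a constant factor in the worst case. The kernels are bounded and shift invariant, and the data lie in a compact set, as required in [1].

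### 4.4. Misclassification Error

Theorem 4.2 shows that the SVM fails under $P^-$. It does not say that every classifier in the RKHS fails. The next result gives this stronger conclusion for the linear kernel, provided a small error is allowed under $P^+$.

**Theorem 4.3.** (Failure of All Linear Classifiers) Let $r\ge3$, $0<\varepsilon\le1/4$ and $R^2\ge C\varepsilon^{-12}r$. There are finitely supported distributions $P^+,P^-$, with inputs in a Euclidean unit ball, that have the same Gram law of order $r$ for the linear kernel and satisfy the following.

(i) Under $P^+$, some $w$ with $\|w\|\le R$ has $Y\langle w,X\rangle\ge1$ with probability at least $1-\varepsilon$.

(ii) Under $P^-$, every classifier $\operatorname{sgn}(\langle w,x\rangle+b_0)$, of any norm, has error at least $1/2-\varepsilon$.

*Proof.* See Section A.4. □

## 5. Discussion and Concluding Remarks

We have determined the worst-case accuracy of kernel scores of order $r$, up to constants for the square and ramp losses and up to $r^{o(1)}$ for the hinge loss. For the SVM, raising the order gains essentially no more than cross-validation on subsamples of the same size. For least squares, the Krylov score needs a much lower order.

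The results concern the population values of scores that see the inputs only through kernels. We do not analyze the sampling error of the Krylov score. The examples are high-dimensional, and the kernels in Corollary 4.2.1 act on different features. We make no claim about a fixed dimension or about a grid of bandwidths on the same features. Whether the factor $\Lambda_r^C$ can be removed from (4.2) is not settled here.

## Appendix A.

All the examples have the same form. Let $Z$ be a finitely supported random vector in a Euclidean unit ball. Let $Y$ be an independent uniform sign, and let $P_Z$ be the law of $(X,Y)=(YZ,Y)$. Under $P_Z$, the linear function $\langle w,\cdot\rangle$ has risk $\mathbb E\,L(\langle w,Z\rangle)$.

We call $Z^+$ and $Z^-$ *$r$-congruent* if the Euclidean Gram matrices of $r$ independent copies have the same law. In that case $P_{Z^+}$ and $P_{Z^-}$ have the same Gram law of order $r$, for both the linear and the Gaussian kernel.

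### A.1. Proof of Theorem 4.1

#### A.1.1. The Upper Bounds

It suffices to prove (4.4). Indeed, problems with the same Gram law have the same score, and $\Delta_L\le1$ covers the remaining cases.

*Hinge and ramp losses.* Clearly $S^{\rm cv}\ge V_L$. The expected training loss of $\hat f$ is at most $V_L$. By (2.1) with $\psi=-L$, its expected test loss exceeds its expected training loss by at most $2R/\sqrt{r-1}$.

*Square loss.* Let $\Phi$ be the canonical feature map. Put $\mu=\mathbb E[Y\Phi(X)]$ and $\Sigma=\mathbb E[\Phi(X)\otimes\Phi(X)]$, so that $\operatorname{tr}\Sigma\le1$ and $\nu_j=\langle\mu,\Sigma^j\mu\rangle$. The risk is

$$Q(f)=1-2\langle f,\mu\rangle+\langle f,\Sigma f\rangle.$$

The score $S^{\rm kr}$ is the minimum of $Q$ over the functions of norm at most $R$ in $\mathcal K=\operatorname{span}\{\mu,\Sigma\mu,\dots,\Sigma^{2n-1}\mu\}$. Hence $S^{\rm kr}\ge V_{\rm sq}$.

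A minimizer $f^*$ of $Q$ over the whole ball satisfies $(\Sigma+\lambda)f^*=\mu$ for some $\lambda\ge0$. Let $p$ be a polynomial of degree at most $2n$ with $p(-\lambda)=1$ and $0\le p\le1$ on the spectrum of $\Sigma$. Put $g=p(\Sigma)f^*$. Then $\|f^*-g\|\le R$. Also $f^*-g\in\mathcal K$, because $t+\lambda$ divides $1-p(t)$. Finally,

$$Q(f^*-g)-Q(f^*)=2\lambda\langle f^*,g\rangle+\langle g,\Sigma g\rangle\le2R^2\sup_{t\in\operatorname{spec}\Sigma}(t+\lambda)p(t).\tag{A.1}$$

Fewer than $n$ eigenvalues $t_j$ exceed $1/n$. Take

$$p(t)=F(t)\prod_{t_j>1/n}\frac{t_j-t}{t_j+\lambda}.$$

The product equals one at $-\lambda$, vanishes at the large eigenvalues, and lies in $[0,1]$ on $[0,1/n]$. By (A.1), it remains to find $F$ of degree $n-1$ such that $F(-\lambda)=1$ and

$$0\le F(t)\le1,\qquad(t+\lambda)F(t)\le5/n^3\qquad\text{for }0\le t\le1/n.$$

If $\lambda\le1/n$, write $t+\lambda=(1/n+\lambda)\sin^2\theta$ and take $F=\sin^2(n\theta)/(n\sin\theta)^2$. This is a polynomial of degree $n-1$ in $t$, and $(t+\lambda)F\le2/n^3$.

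If $\lambda>1/n$, take $F(t)=((1-nt)/(1+n\lambda))^{n-1}$. Since $n\ge2$,

$$(t+\lambda)F(t)\le\frac{(1+n\lambda)^{2-n}}n\le\frac{2^{2-n}}n\le\frac5{n^3}.$$

#### A.1.2. The Lower Bound for the Square Loss

Let $e_*,e_1,\dots,e_r$ be orthonormal, and put $q=4e_*/R$ and $\tau=R/(8\sqrt r)$. Define

$$D_0^\pm=e_1-\tau q,\qquad D_j^\pm=e_{j+1}-e_j\quad(1\le j<r),\qquad D_r^\pm=\pm\tau q-e_r.$$

Let $Z^\pm=(q+\zeta D_J^\pm)/2$, where $J$ is uniform on $\{0,\dots,r\}$ and $\zeta$ is an independent uniform sign. Since $\|q\|\le1$ and $\|\tau q\|\le1/2$, orthogonality gives $\|Z^\pm\|^2\le13/16$.

Condition on the values of $J$ in a sample of size $r$. Some index $j$ is missing. Consider the orthogonal map that negates $e_{j+1},\dots,e_r$ and fixes the other basis vectors. For each $i\ne j$, it sends $D_i^+$ to $D_i^-$ or to $-D_i^-$. The independent signs $\zeta$ absorb these changes of sign. Hence $Z^+$ and $Z^-$ are $r$-congruent.

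The vector $w=(R/2)e_*+2\tau\sum_{i=1}^re_i$ has squared norm $5R^2/16$ and satisfies $\langle w,Z^+\rangle=1$. The optimal risk for $Z^+$ is therefore zero.

For $Z^-$, take any $w$ and put $t=\langle w,q\rangle/2$. Since $\sum_jD_j^-=-2\tau q$, Jensen's inequality gives

$$\mathbb E(1-\langle w,Z^-\rangle)^2=(1-t)^2+\tfrac14\mathbb E\langle w,D_J^-\rangle^2\ge(1-t)^2+yt^2\ge\frac y{1+y},$$

where $y=4\tau^2/(r+1)^2=R^2/(16r(r+1)^2)$. This proves (4.1).

#### A.1.3. The Lower Bound for the Hinge Loss

The main construction is the following.

**Proposition A.1.** (A Hidden Sign) For every $r\ge3$ there are a number $M$ with $5\sqrt r\le M\le\sqrt r\,\Lambda_r^C$, a finitely supported random vector $G$ in a unit ball of dimension at most $r\Lambda_r^C$, and two vectors $z_+,z_-$ with the following properties.

(a) For independent copies $G_i$ of $G$, the tuples $(z_+,G_1,\dots,G_r)$ and $(z_-,G_1,\dots,G_r)$ have equally distributed Gram matrices.

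(b) Some $w_+$ with $\|w_+\|\le M$ satisfies $\langle w_+,z_+\rangle\ge1$ and, almost surely, $\langle w_+,G\rangle\ge1$.

(c) Some random variable $\alpha\in[0,1]$, defined jointly with $G$, satisfies $\mathbb E[\alpha G]=-z_-$.

(d) $\|z_\pm\|\le5/M$, and $\mathbb E\langle w,G\rangle^2\le\|w\|^2/r$ for all $w$.

*Proof.* See Section B.1. □

Let $e$ be a unit vector in a new orthogonal direction. Let $Z^\pm$ equal

$$-e/2,\qquad(e+z_\pm)/2,\qquad\text{or}\qquad(e+G)/2,$$

each with probability $1/3$. By (a), $Z^+$ and $Z^-$ are $r$-congruent.

For $Z^-$, take any $w$. Put $t=\langle w,e\rangle/2$ and $a=1/(1+\mathbb E\alpha)$. We have $x_+\ge sx$ for every $s\in[0,1]$. So three times the hinge risk is at least

$$(1+t)+a\big(1-t-\tfrac12\langle w,z_-\rangle\big)+a\,\mathbb E\big[\alpha\big(1-t-\tfrac12\langle w,G\rangle\big)\big].$$

By (c), this equals $2$. The optimal risk for $Z^-$ is thus at least $2/3$.

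For $Z^+$, put $\delta=\min\{1,R/(4M)\}$ and $w=2(1-\delta)e+2\delta w_+$. Then $\|w\|^2\le4+R^2/4\le R^2$. By (b), the last two types of points have zero loss, so the risk is $(2-\delta)/3$. Hence $\Delta_{\rm hinge}\ge\delta/3$, which proves (4.2).

#### A.1.4. The Lower Bound for the Ramp Loss

For integers $B,N$, define the symmetric random vector $\bar Z=B^{-1}\sum_{i=1}^Bs_ie_{v_i}$ in $\mathbb R^N$. Here the signs $s_i$ and the indices $v_i\in\{1,\dots,N\}$ are independent and uniform. Let $\bar Z_j$ be independent copies of $\bar Z$.

**Proposition A.2.** (Locally Consistent Random Signs) Let $B\ge3$, and let $\mathcal C$ be a subgroup of $\{\pm1\}^B$ in which every pair of coordinates takes all four values. Let $a\in\{\pm1\}^B$, and let $D\ge1$ and $N\ge1600D^2B^6r$ be integers. Let $\mathcal F$ be a uniformly bounded class of functions on the unit ball of $\mathbb R^N$ that contains $0$, and put

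$$\varrho=\mathbb E\sup_{\phi\in\mathcal F}\Big(\frac1{DN}\sum_{j=1}^{DN}\phi(\bar Z_j)-\mathbb E\phi(\bar Z)\Big).$$

Then there are finitely supported, $r$-congruent $Z^+,Z^-$ in this ball such that:

(a) $\langle\mathbf 1,Z^+\rangle$ has the law of $B^{-1}\sum_ia_ic_i$, with $c$ uniform on $\mathcal C$;

(b) $\mathbb E\phi(Z^-)\le\mathbb E\phi(\bar Z)+2\varrho$ for all $\phi\in\mathcal F$.

*Proof.* See Section B.2. □

Apply the proposition with

$$B=4,\qquad\mathcal C=\{c:c_1c_2c_3c_4=1\},\qquad a=(-1,1,1,1),\qquad D=400^2,$$

and $N=\max\{\lceil R^2\rceil,1600D^24^6r\}$. Let $\mathcal F$ consist of the functions $z\mapsto\langle w,z\rangle_+$ with $\|w\|\le R$. By (2.1), $2\varrho\le R/(100\sqrt N)$.

The sum $\sum_ia_ic_i$ is uniform on $\{-2,2\}$. For $w=R\mathbf 1/\sqrt N$, the margin $\langle w,Z^+\rangle$ is therefore uniform on $\{\pm R/(2\sqrt N)\}$. Its ramp risk is $1-R/(4\sqrt N)$.

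Now let $\|w\|\le R$. We can write $\langle w,\bar Z\rangle=A+A'$, where $A,A'$ are i.i.d. and symmetric with $\mathbb EA^2\le R^2/(8N)$. Let $F^{-1}$ be the quantile function of $|A|$. By symmetry and Cauchy–Schwarz,

$$\mathbb E(A+A')_+=\tfrac12\,\mathbb E\max\{|A|,|A'|\}=\int_0^1uF^{-1}(u)\,du\le\frac R{\sqrt{24N}}.$$

Since $L_{\rm ramp}(t)\ge1-t_+$, the optimal risk for $Z^-$ is at least $1-(24^{-1/2}+0.01)R/\sqrt N$. The gap is at least $0.03R/\sqrt N$, which proves (4.3). □

### A.2. Proof of Theorem 4.2

Write $f^{\rm o}(x)=(f(x)-f(-x))/2$ for the odd part of $f$. By convexity, the hinge risk of $f+b_0$ under $P_Z$ is at least $\mathbb E(1-f^{\rm o}(Z))_+$, for every offset $b_0$. The next lemma compares $f^{\rm o}$ with a linear function.

**Lemma A.3.** (Linearization of the Gaussian RKHS) For the kernel $\exp(-\|x-x'\|^2/2)$, the following hold.

(a) The function $f_w(x)=e^{-\|x\|^2/2}\langle w,x\rangle$ has norm at most $\|w\|$.

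(b) $|f^{\rm o}(x)|\le\|f\|\,\|x\|$.

(c) Suppose $\|Z\|\le\beta\le1$ and $\mathbb E\langle w,Z\rangle^2\le s^2\|w\|^2$ for all $w$. Then $f^{\rm o}$ is the sum of a linear function and a remainder $h$ with $(\mathbb Eh(Z)^2)^{1/2}\le s\beta^2\|f\|$.

*Proof.* See Section B.3. □

*The construction.* Take $M,G,z_\pm$ from Proposition A.1 and a unit vector $e$ in a new orthogonal direction. Put $\eta=\varepsilon/25$ and $u=e/M$. Define

$$W^\pm=\begin{cases}x_\pm:=\eta(z_\pm/10-u)&\text{with probability }1-21\eta,\\ u&\text{with probability }20\eta,\\ G&\text{with probability }\eta.\end{cases}$$

Let $\beta=42M/(\eta R)$, $Z^\pm=\beta W^\pm$ and $P^\pm=P_{Z^\pm}$. Part (i) follows from Proposition A.1(a).

By Proposition A.1(d), $\|x_\pm\|\le3\eta/(2M)$ and $\mathbb E\langle w,W^\pm\rangle^2\le\|w\|^2/r$. If $C_0$ is large enough, (4.5) gives

$$\frac{\beta^3R}{\varepsilon\sqrt r}=\frac{42^3M^3}{\eta^3\varepsilon R^2\sqrt r}\le\frac\eta{10}.$$

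In particular $\beta\le1$, since $R\ge\sqrt r$. Apply Lemma A.3(c) with $s=\beta/\sqrt r$. For every $f$ with $\|f\|\le R/\varepsilon$, there is a vector $w$ such that

$$f^{\rm o}(Z^-)=\langle w,W^-\rangle+h(Z^-),\qquad(\mathbb Eh(Z^-)^2)^{1/2}\le\eta/10.\tag{A.2}$$

*Part (ii).* The vector $v=(20/\eta)w_++Me$ has norm at most $21M/\eta$ and satisfies $\langle v,W^+\rangle\ge1$. Hence $f_{2v/\beta}$ has norm at most $R$, and its margin under $P^+$ is at least $2\exp(-1/2)>1$.

*Part (iii).* Given $f$, take $w$ from (A.2). Put $t=\langle w,u\rangle$ and $a=\eta\langle w,z_-\rangle/10$, so that $\langle w,x_-\rangle=a-\eta t$. We bound the contributions of the three types of points to $\mathbb E(1-\langle w,W^-\rangle)_+$.

- The first is at least $(1-21\eta)(1-a+\eta t)\ge1-21\eta-a_+-\eta(1-t)_+$.
- The second equals $20\eta(1-t)_+$.
- The third is at least $10a_+$. Indeed, Proposition A.1(c) gives $\mathbb E(1-\langle w,G\rangle)_+\ge\mathbb E[\alpha(1-\langle w,G\rangle)]\ge\langle w,z_-\rangle$.

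By (A.2), the hinge risk of $f+b_0$ is therefore at least

$$1-21.1\eta+19\eta(1-t)_++9a_+.\tag{A.3}$$

This is at least $1-\varepsilon$.

*Part (iv).* Let $g$ be the multiple of $f_e$ with $g(\beta u)=1$. Its norm is at most $2M/\beta=\eta R/21\le\rho$. It is odd, vanishes at $\beta G$, and satisfies $g(\beta x_-)\ge-2\eta$. Its hinge risk is thus at most

$$(1-21\eta)(1+2\eta)+\eta\le1-18\eta.$$

For a minimizer $f+b_0$, (A.3) now gives $19\eta(1-t)_++9a_+\le3.1\eta$. Hence $t\ge4/5$ and $a\le2\eta/5$.

The point $\beta x_-$ has probability at least $1/2$, so (A.2) gives $|h(\beta x_-)|\le\eta/5$. Consequently

$$f^{\rm o}(\beta x_-)\le a-\eta t+\eta/5<0.$$

The margins of the labelled points $(\beta x_-,1)$ and $(-\beta x_-,-1)$ add up to $2f^{\rm o}(\beta x_-)$. At least one of these points is therefore misclassified. Each has probability $(1-21\eta)/2\ge1/2-\varepsilon$. □

### A.3. Proof of Corollary 4.2.1

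Use the construction of Section A.2 with $\varepsilon/(2m)$ in place of $\varepsilon$, so that $\eta=\varepsilon/(50m)$. For $1\le j\le m$, let $P^{(j)}$ be the law of

$$X=(YZ_1,\dots,YZ_m)\quad\text{with label }Y.$$

Here $Y,Z_1,\dots,Z_m$ are independent, $Z_j$ is distributed as $Z^+$, and the other $Z_\ell$ are distributed as $Z^-$. Let $k^\ell$ be the Gaussian kernel on the $\ell$-th group of coordinates.

The joint law of $r$ labels and the $m$ Gram matrices does not depend on $j$. The rule therefore returns the same weights for every $P^{(j)}$. Fix $j$ with $\omega_j\le1/m$. Part (i) holds for $k^j$.

Let $f$ have norm at most $\rho=\varepsilon\sqrt m\,R/126$ in the RKHS of the mixture. Then $f=\sum_\ell f_\ell$, where $f_\ell$ has norm at most $\sqrt{\omega_\ell}\,\rho$ in the RKHS of $k^\ell$. We define independent weights $\alpha_\ell\in[0,1]$, each of mean at least $1-21\eta$.

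For $\ell\ne j$, let $\alpha_\ell$ take the values $1$, $(1-21\eta)/20$ and $(1-21\eta)\alpha/10$ on the three types of points. Proposition A.1(c) gives $\mathbb E[\alpha_\ell Z_\ell]=0$. Since $\rho\le2mR/\varepsilon$, (A.2) yields

$$|\mathbb E[\alpha_\ell f_\ell^{\rm o}(Z_\ell)]|\le\eta/10.$$

For $\ell=j$, let $\alpha_j$ be the indicator of the first type. Since $\|\beta x_+\|\le63/R$, Lemma A.3(b) yields

$$|\mathbb E[\alpha_jf_j^{\rm o}(Z_j)]|\le\frac{63\rho}{\sqrt m\,R}=\frac\varepsilon2.$$

By independence, the hinge risk of $f$ is at least

$$\mathbb E\Big[\prod_\ell\alpha_\ell\,\Big(1-\sum_\ell f_\ell^{\rm o}(Z_\ell)\Big)\Big]\ge1-21m\eta-\frac{m\eta}{10}-\frac\varepsilon2\ge1-\varepsilon.\qquad\square$$

### A.4. Proof of Theorem 4.3

Choose $B=2^p-1$ with $1/\varepsilon\le B+1<2/\varepsilon$. Let $\mathcal C$ be the simplex code, whose words are $((-1)^{x\cdot y})_{y\in\mathbb F_2^p\setminus\{0\}}$ for $x\in\mathbb F_2^p$. Every pair of coordinates takes all four values. Every word other than $\mathbf 1$ has coordinate sum $-1$.

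Apply Proposition A.2 with $a=-\mathbf 1$, $D=\lceil C\varepsilon^{-2}\rceil$ and $N=1600D^2B^6r$. Let $\mathcal F$ consist of the constants $0,1$ and the indicators of open and closed halfspaces. By (2.2), $2\varrho\le\varepsilon$ if $C$ is large enough.

The vector $w=B\mathbf 1$ satisfies $\langle w,Z^+\rangle=1$ with probability $1-1/(B+1)\ge1-\varepsilon$. Its squared norm is $B^2N=O(\varepsilon^{-12}r)$. This proves (i).

Under $P_Z$, the accuracy of $\operatorname{sgn}(\langle w,x\rangle+b_0)$ equals

$$\tfrac12\,\mathbb P(\langle w,Z\rangle\ge-b_0)+\tfrac12\,\mathbb P(\langle w,Z\rangle>b_0).$$

For the symmetric vector $\bar Z$, this is exactly $1/2$. For $Z^-$ it is at most $1/2+\varepsilon$, by Proposition A.2(b). This proves (ii). □

## Appendix B.

### B.1. Proof of Proposition A.1

*The code.* There is a constant $B_0\ge20$ such that the following holds for all $B\ge B_0$, with $b=\lceil B/10\rceil$. There is a subgroup $\mathcal C$ of words $c=(c_0,c_1,\dots,c_B)\in\{\pm1\}^{B+1}$ with two properties.

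**(C1)** If $c\in\mathcal C$ and $c\ne\mathbf 1$, then at least $b$ of $c_1,\dots,c_B$ equal $-1$.

**(C2)** If $I\subset\{1,\dots,B\}$ and $|I|<b$, then some $c\in\mathcal C$ has $c_0=-1$ and $c_i=1$ for all $i\in I$.

To see this, choose a uniformly random subspace of $\mathbb F_2^{B+1}$ of dimension $\lfloor(B+1)/2\rfloor$. A fixed nonzero word belongs to it with probability at most $2^{-B/2}$, and the same holds for its dual. For large $B$, there are at most $2^{0.48B}$ words of weight at most $b$, because the binary entropy of $1/10$ is below $0.47$. So some code has both distance and dual distance greater than $b$.

The distance gives (C1). The dual distance implies that any $b$ coordinates take all possible values, which gives (C2).

*The tree.* Put $B=\max\{B_0,\lceil\sqrt{\log r}\rceil\}$, and let $T$ be the least integer with $b^T>r$. Then

$$B+T=O(\log r/\log\log r),\qquad r<B^T\le10^Tb^T\le10^TBr.\tag{B.1}$$

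Consider the complete $B$-ary tree of depth $T$. Its root is $o$, the depth of a node $v$ is $|v|$, and the children of $v$ are $v1,\dots,vB$. Take orthonormal vectors $e_*$ and $e_v$, one for each node. With $N=(2B)^T$, put

$$q_*=\frac{e_*}{\sqrt N},\qquad q_v=\sqrt{\frac{(2B)^{|v|}}N}\,e_v,\qquad\ell_v(s)=q_*-s\,q_v\quad(s=\pm1).$$

Define

$$g_{v,c}=\frac{20}B\sum_{i=1}^B\ell_{vi}(c_i)-\ell_v(c_0)\quad(|v|<T,\ c\in\mathcal C),\qquad g_v=-\ell_v(1)\quad(|v|=T).$$

To draw $G$, choose $j$ uniformly from $\{0,\dots,T\}$ and then a uniform node $v$ of depth $j$. If $j<T$, choose $c$ uniformly from $\mathcal C$ and set $G=g_{v,c}/40$. If $j=T$, set $G=g_v/40$. Finally, put

$$\kappa=\frac1{40^{T+1}(T+1)|\mathcal C|},\qquad z_+=\kappa\,\ell_o(-1),\qquad z_-=\kappa\,\ell_o(1),\qquad M=\frac{3\sqrt N}\kappa.$$

The bounds on $M$ and on the dimension follow from (B.1) and $|\mathcal C|\le2^{B+1}$.

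*Proof of (a).* Call an assignment of signs $(s_v)$ *valid* if $s[v]:=(s_v,s_{v1},\dots,s_{vB})\in\mathcal C$ at every internal node. We claim that, in a tree of height $h$ with fewer than $b^h$ marked leaves, some valid assignment equals $-1$ at the root and $1$ at every marked leaf.

For $h=0$, no leaf is marked and the claim is clear. For $h>0$, fewer than $b$ children of the root have $b^{h-1}$ or more marked leaves in their subtrees. By (C2), choose $c$ with $c_0=-1$ that equals $1$ at these children. If $c_i=1$, assign $1$ to the whole subtree of child $i$. If $c_i=-1$, apply the induction hypothesis to that subtree. This proves the claim.

Now condition on the nodes used by $G_1,\dots,G_r$, and mark the leaves among them. Since $r<b^T$, the claim provides an assignment $s$ that depends only on these nodes. Let $U$ be the orthogonal map with $Ue_*=e_*$ and $Ue_v=s_ve_v$. Then

$$Uz_+=z_-,\qquad Ug_{v,c}=g_{v,\,c\cdot s[v]},\qquad Ug_v=g_v\ \text{ for each marked leaf }v.$$

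The sampled codewords are independent and uniform on $\mathcal C$, and they remain so after multiplication by fixed codewords. Hence $(UG_i)_{i\le r}$ has the same conditional law as $(G_i)_{i\le r}$. Since $U$ preserves inner products, (a) follows.

*Proof of (b).* Put $t_j=40^{-j}$. Define $w$ by $\langle w,q_*\rangle=1$ and $\langle w,q_v\rangle=1+t_{|v|}$. Then

$$\|w\|^2\le N+4N\sum_{j=0}^T2^{-j}\le9N.$$

For $|v|=j$, we have $\langle w,\ell_v(1)\rangle=-t_j$ and $\langle w,\ell_v(-1)\rangle=2+t_j$. There are three cases.

- At a leaf, $\langle w,g_v\rangle=t_T$.
- At an internal node with $c=\mathbf 1$, $\langle w,g_{v,c}\rangle=t_j-20t_{j+1}=t_j/2\ge t_T$.
- At an internal node with $c\ne\mathbf 1$, (C1) gives $\langle w,g_{v,c}\rangle\ge4-20t_{j+1}-(2+t_j)\ge1/2$.

Thus $\langle w,G\rangle\ge40^{-T-1}\ge\kappa$. Also $\langle w,z_+\rangle=3\kappa$. The vector $w_+=w/\kappa$ satisfies (b).

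*Proof of (c).* The following sum telescopes:

$$\sum_{|v|<T}\Big(\frac{20}B\Big)^{|v|}g_{v,\mathbf 1}+\sum_{|v|=T}\Big(\frac{20}B\Big)^Tg_v=-\ell_o(1).\tag{B.2}$$

When $j<T$, let $\alpha=20^j40^{-T}$ if $c=\mathbf 1$ and $\alpha=0$ otherwise. When $j=T$, let $\alpha=2^{-T}/|\mathcal C|$. Then $0\le\alpha\le1$, and $\mathbb E[\alpha G]$ is $\kappa$ times the left side of (B.2). This proves (c).

*Proof of (d).* We have $\|z_\pm\|=\kappa\sqrt{2/N}=3\sqrt2/M\le5/M$. Next,

$$g_{v,c}=19q_*+c_0q_v-\frac{20}B\sum_{i=1}^Bc_iq_{vi},\qquad g_v=q_v-q_*.$$

So $G$ is a combination of the vectors $q_*,q_v$ whose coefficients have absolute sum at most one. In particular $\|G\|\le1$. By Cauchy–Schwarz, $\langle w,G\rangle^2$ is at most the sum of the corresponding terms $\langle w,q\rangle^2$, weighted by the absolute coefficients.

For any $w$, we have $\langle w,q_*\rangle^2\le B^{-T}\|w\|^2$. The average of $\langle w,q_v\rangle^2$ over the nodes of depth $j$ is at most $2^j\|w\|^2/N\le B^{-T}\|w\|^2$. Averaging over the choice of node gives $\mathbb E\langle w,G\rangle^2\le B^{-T}\|w\|^2\le\|w\|^2/r$. □

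### B.2. Proof of Proposition A.2

Draw a table with $DN$ rows and $B$ columns. Each entry consists of an index $v_{ji}\in\{1,\dots,N\}$ and a sign $s_{ji}$, all independent and uniform. Given the table, let $J$ be a uniform row and $c$ an independent uniform word of $\mathcal C$. Put

$$Z^+=\frac1B\sum_{i=1}^Ba_ic_i\,e_{v_{Ji}},\qquad Z^-=\frac1B\sum_{i=1}^Ba_ic_is_{Ji}\,e_{v_{Ji}}.$$

Both vectors lie in the unit ball, and (a) holds for every table.

*Part (b).* For fixed $c$, the values of $Z^-$ on the $DN$ rows are independent copies of $\bar Z$. By convexity, the nonnegative quantity $\sup_\phi(\mathbb E_{J,c}\phi(Z^-)-\mathbb E\phi(\bar Z))$ has mean at most $\varrho$ over the table. By Markov's inequality, (b) holds with probability at least $1/2$.

*Expansion.* Call the table *expanding* if, for $1\le t\le r$, every set of $t$ rows contains more than $(B-3/2)t$ distinct indices. Reveal the indices of $t$ fixed rows one at a time. Each repeats an earlier index with conditional probability at most $Bt/N$. A failure requires at least $p=\lceil3t/2\rceil$ repeats. The probability that some set of $t$ rows fails is therefore at most

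$$\binom{DN}t\binom{Bt}p\Big(\frac{Bt}N\Big)^p\le\Big(\frac{eDN}t\Big)^t\Big(\frac{2B^2t}N\Big)^{3t/2}\le\big(8DB^3\sqrt{r/N}\big)^t\le5^{-t}.$$

So the table is expanding with probability at least $3/4$. Fix an expanding table that satisfies (b).

*Congruence.* We claim that for any set of $t\le r$ rows there is $\sigma\in\{\pm1\}^N$ such that

$$(\sigma_{v_{ji}}s_{ji})_{i\le B}\in\mathcal C\quad\text{for each row }j\text{ of the set}.\tag{B.3}$$

We use induction on $t$, the case $t=0$ being trivial. By expansion, more than $2(B-3/2)t-Bt=(B-3)t$ indices occur exactly once in these rows. Hence some row contains at least $B-2$ such indices.

Choose $\sigma$ for the other $t-1$ rows by induction. At most two positions of the remaining row hold repeated indices. By the assumption on $\mathcal C$, some codeword agrees with $(\sigma_{v_{ji}}s_{ji})_i$ at these positions. Reset $\sigma$ at the other indices of the row so as to match this codeword. This does not affect the other rows, and (B.3) follows.

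Finally, condition on the rows used by $r$ independent copies of $Z^-$, and take $\sigma$ from (B.3). The orthogonal map $e_v\mapsto\sigma_ve_v$ turns each sampled vector into a value of $Z^+$ on the same row, with its codeword multiplied by a fixed element of $\mathcal C$. The codewords remain independent and uniform. Hence $Z^+$ and $Z^-$ are $r$-congruent. □

### B.3. Proof of Lemma A.3

The Gaussian kernel has the feature map

$$\Phi(x)=e^{-\|x\|^2/2}\bigoplus_{j\ge0}\frac{x^{\otimes j}}{\sqrt{j!}}.$$

Pairing $\Phi$ with the vector $w$ in the component $j=1$ gives (a). Part (b) follows from

$$\|\Phi(x)-\Phi(-x)\|^2=2-2e^{-2\|x\|^2}\le4\|x\|^2.$$

For (c), write $f=\langle A,\Phi(\cdot)\rangle$, where $A=\bigoplus_jA_j$ and $\sum_j\|A_j\|^2=\|f\|^2$. Then $f^{\rm o}(x)=\langle A_1,x\rangle+h(x)$ with

$$h(x)=\big(e^{-\|x\|^2/2}-1\big)\langle A_1,x\rangle+e^{-\|x\|^2/2}\sum_{j=3,5,\dots}\frac{\langle A_j,x^{\otimes j}\rangle}{\sqrt{j!}}.$$

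View $A_j$ as a $d^{j-1}\times d$ matrix. Then $|\langle A_j,Z^{\otimes j}\rangle|\le\beta^{j-1}\|A_jZ\|$. Applying the hypothesis to each row gives $\mathbb E\|A_jZ\|^2\le s^2\|A_j\|^2$. By the triangle inequality and Cauchy–Schwarz,

$$(\mathbb Eh(Z)^2)^{1/2}\le s\beta^2\Big(\frac{\|A_1\|}2+\sum_{j\ge3}\frac{\|A_j\|}{\sqrt{j!}}\Big)\le s\beta^2\|f\|\Big(\frac14+\sum_{j\ge3}\frac1{j!}\Big)^{1/2}\le s\beta^2\|f\|.\qquad\square$$
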